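\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ag}{a_{\mathrm{genie}}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{Optimal Partial Recovery in the Geometric Hidden Community Model}
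\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Geometric Hidden Community Model (GHCM) places community detection, submatrix localization and $\Z_2$ synchronization in Euclidean space. Gaudio and Jin found its exact recovery threshold when the pairwise distributions depend on distance. We study the regime where each vertex receives a bounded amount of information, and ask what fraction of the labels can be recovered, and at what computational cost. When the visibility radius grows, we show that in dimension $d\ge2$ the optimal fraction equals that of a non-spatial model with the same distance-integrated information. This holds for any number of communities and any prior, with no distinctness or convexity assumption. For radii up to $(\log n)^{1/d}$, a polynomial-time algorithm attains the optimum, up to a bounded global ambiguity, without any revealed labels. When the radius is constant, a linear-time algorithm matches a genie who knows all distant labels, at almost every intensity, whenever the model has no symmetry. In symmetric models it does so as soon as any estimator comes close to the genie; for two communities, getting more than halfway suffices.
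\end{abstract}

\section{Introduction}
In the Stochastic Block Model (SBM), each vertex has a hidden label, and two vertices are joined with a probability determined by their labels. When degrees are bounded some labels are always lost, and the goal is to recover as many as possible. For two symmetric communities, an efficient algorithm attains the optimal fraction \cite{MNS,YP}. For five or more, exhaustive search can beat random guessing below the Kesten--Stigum threshold \cite{BMNN}, where polynomial-time algorithms are conjectured to fail \cite{DKMZ}.

Spatial versions of the SBM, in which only nearby points of a Poisson process interact, were studied by Abbe, Baccelli and Sankararaman \cite{ABS}. Most later work concerns exact recovery. Gaudio, Niu and Wei \cite{GNW} found the threshold for two communities, and Gaudio, Guan, Niu and Wei \cite{GGNW} introduced the GHCM, which allows general pairwise observations. Avrachenkov, Kumar and Leskel\"a \cite{AKL} let the edge probabilities vary with distance. Gaudio and Jin \cite{GJ} treated the distance-dependent GHCM and showed that its threshold is a Chernoff--Hellinger divergence averaged over distances. The distinctness assumptions in this line of work have been weakened in \cite{GG,HOS}.

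Less is known about partial recovery. For two communities, \cite{ABS} shows that it is impossible at small intensity and, when $d\ge2$, possible at large intensity. Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} prove an analogous result on grids. El Alaoui and Montanari \cite{EM} show that local algorithms are optimal on amenable graphs if a small positive fraction of the labels is revealed. El Alaoui \cite{EA} replaces the revealed labels by weak long-range Gaussian measurements for $\Z_2$ synchronization on $\Z^d$, conditionally on an unproved regularity assumption. None of these results gives the optimal accuracy from the graph alone.

In this paper we determine that accuracy and attain it efficiently. For a growing visibility radius, we show that the averaging over distances found in \cite{GJ} governs the whole accuracy curve: the GHCM is statistically equivalent to a model in which every pair is assigned an independent random distance. Geometry does matter computationally. At the radius $(\log n)^{1/d}$ of \cite{GJ}, the optimum is attained in polynomial time, even where the SBM is believed to be hard. For a constant radius we compare directly with a genie-aided estimator, and give conditions under which a linear-time algorithm matches it.

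There are two main difficulties. First, the known comparisons between spatial and non-spatial models \cite{FT,BDMKZ} use the interpolation of Guerra and Toninelli \cite{GT}, whose error term has a sign only under positive-definiteness conditions. General distance dependence violates these conditions, as does the assortative sparse SBM itself \cite{DM}. We show instead that the error term vanishes, by combining translation invariance with a concentration estimate. Second, without revealed labels, each local computation determines the communities only up to a symmetry, and these ambiguities must be reconciled across space. We prove that the ambiguity is always a permutation, and then use a multiscale scheme modeled on \cite{AMMSS,EA}.

\subsection{Notation and Organization}
Let $Z$ be the set of $k$ labels. For a family of distributions $P=(P_{ij})_{i,j\in Z}$ and a probability vector $\rho$ on $Z^2$, let $I(\rho;P)$ be the mutual information between $(i,j)\sim\rho$ and a sample from $P_{ij}$. To \emph{pin at rate $\eps$} means to reveal each label independently with probability $\eps$. The \emph{star} of a vertex is the list of its observations with the other vertices. Constants $C$ may change from line to line.

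Section \ref{sec:model} states the results. Section \ref{sec:alg} describes the algorithm, Section \ref{sec:imp} outlines the impossibility proof, and Section \ref{sec:disc} lists open questions. Appendix \ref{app:pre} collects general tools, and Appendix \ref{app:lim} constructs the accuracy curve. Appendices \ref{app:ach} and \ref{app:const} prove achievability for growing and constant radius. Appendix \ref{app:imp} proves impossibility and the corollaries.

\section{Model and Main Results}\label{sec:model}
We use the model of \cite{GJ}, with the factor $\log n$ replaced by a parameter $N$.

\begin{definition}
Fix $\lambda,r>0$, a dimension $d$, and a prior $\pi$ on $Z$ with positive entries. Let $P_{ij}(y)=P_{ji}(y)$, $y\in[0,r]$, be distributions on $\R$, measurable in $y$, which may depend on $N$. The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional torus of volume $n$. The labels $\sigma^*(v)$ are independent with law $\pi$. For each pair with $\|u-v\|\le rN^{1/d}$ we observe, independently,
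\[X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}\big(\|u-v\|/N^{1/d}\big).\]
The \emph{data} are the locations and these observations.
\end{definition}

As in \cite{GJ}, let $\Omega$ be the group of \emph{permissible relabelings}, the permutations of $Z$ that preserve $\pi$ and almost every $P(y)$. The \emph{accuracy} of a labeling is the fraction of vertices on which it equals $\sigma^*$. The accuracy of a list of labelings is that of its best member. The \emph{agreement} $A(\tilde\sigma,\sigma^*)$ of \cite{GJ} is thus the accuracy of the list $\{\omega\circ\tilde\sigma:\omega\in\Omega\}$. Algorithms know the model, and evaluate its densities and their inner products at unit cost.

Our first two theorems concern large $N$, with bounded total information per vertex.

\begin{assumption}[Weak observations]\label{as:weak}
There is a distribution $Q$, depending on $N$, with respect to which $P_{ij}(y)$ has a density $1+g_{ij}(\cdot\,;y)$ satisfying $\int(g_{ij}^2+g_{ij}^4)\,dQ\le K/N$ for a constant $K$. We set $g_{ij}=0$ for $y>r$.
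\end{assumption}

\begin{assumption}[Integrated information]\label{as:lim}
For every $\rho$, the limit
$\cI(\rho):=\lim_{N\to\infty}N\int_{\|z\|\le r}I(\rho;P(\|z\|))\,dz$ exists.
\end{assumption}

\begin{assumption}[No rapid oscillation]\label{as:osc}
$\lim_{x\to0}\sup_N N\int_{\R^d}\big\|g_{ij}(\cdot\,;\|z+x\|)-g_{ij}(\cdot\,;\|z\|)\big\|_{L^2(Q)}^2\,dz=0$.
\end{assumption}

For any bounded measurable profiles $f_{ij}$, these assumptions hold for the sparse Geometric SBM, where $P_{ij}(y)=\mathrm{Bern}(f_{ij}(y)/N)$. They also hold for $P_{ij}(y)=\mathcal N(f_{ij}(y)/\sqrt N,1)$, which covers submatrix localization and $\Z_2$ synchronization. The profiles may vanish or coincide on arbitrary sets of distances.

\begin{definition}
A \emph{mean-field model with information $\cI$} has $\mathrm{Pois}(\lambda m)$ vertices, $m\to\infty$, with independent labels of law $\pi$. Every pair is observed through the same family $P=(P_{ij})$. This family satisfies Assumption \ref{as:weak} with $m$ in place of $N$, and $mI(\rho;P)\to\cI(\rho)$.
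\end{definition}

One such model is obtained from the GHCM by giving each pair an independent, observed, uniform displacement on the torus. If the profiles $f_{ij}$ are constant, the ordinary sparse SBM is another.

\begin{theorem}[Impossibility]\label{thm:imp}
Under Assumptions \ref{as:weak} and \ref{as:lim}, there is a nondecreasing function $a(\lambda)$, depending only on $\pi$ and $\cI$, with the following property. In the GHCM with $N\to\infty$ and $n/N\to\infty$, and in every mean-field model with information $\cI$, any list of boundedly many estimators has expected accuracy at most $a(\lambda)+o(1)$.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:ach}
Let $d\ge2$ and $\eta>0$, and suppose Assumptions \ref{as:weak}--\ref{as:osc} hold. There are a constant $N_0$ and an algorithm with expected running time $ne^{O(N)}$ such that, whenever $N=N(n)\ge N_0$ and $n/N\to\infty$, the algorithm outputs at most $k!$ labelings whose accuracy is at least $a(\lambda-)-\eta$ with high probability. If $\pi$ is uniform, these are relabelings of a single labeling. In every mean-field model with information $\cI$, the same accuracy is attainable in expectation, in exponential time.
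\end{theorem}

Here $a(\lambda-)$ is the left limit, so the two theorems match for all but countably many $\lambda$. The running time is polynomial when $N=O(\log n)$. If every permutation is permissible, Theorem \ref{thm:ach} gives a single estimator with agreement at least $a(\lambda-)-\eta$.

Next we fix $N$, so that degrees are bounded, and drop Assumptions \ref{as:weak}--\ref{as:osc}. Following \cite{ABS}, we work on the cube of volume $n$ with the Euclidean metric. To define the benchmark, consider the model on $\R^d$ with a vertex added at the origin. Take the posterior of its label given all the data and all labels outside $[-R,R]^d$, and let $\mu$ be its limit as $R\to\infty$. Let $\iota$ maximize $\mu$, and let $G$ be the difference between the two largest entries of $\mu$. Put
\[\ag(\lambda):=\E\max_i\mu(i),\qquad \kappa(\lambda):=\min_{\omega\in\Omega\setminus\{\mathrm{id}\}}\E\big[G\,\1\{\omega(\iota)\ne\iota\}\big].\]

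\begin{theorem}[Constant radius]\label{thm:const}
Suppose that for all $i\neq j$ there is a label $l$ with $P_{il}(y)\ne P_{jl}(y)$ on a set of $y$ of positive measure. Every estimator has expected agreement at most $\ag(\lambda)+o(1)$. For almost every $\lambda$ and every $\eta>0$, an algorithm with expected running time $O(n)$ has agreement at least $\ag(\lambda)-\eta$ with high probability, provided that either
\begin{enumerate}
\item $|\Omega|=1$, or
\item $d\ge2$, and for some $\alpha>\ag(\lambda)-\kappa(\lambda)/4$ there is an estimator, efficient or not, with agreement at least $\alpha$ with high probability.
\end{enumerate}
\end{theorem}

For two symmetric communities $\kappa=2\ag-1$. The second condition then asks for more than half of the genie's advantage over random guessing. Theorem \ref{thm:ach} supplies such an estimator when $N$ is a large constant.

\begin{corollary}\label{cor:two}
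Consider the sparse Geometric SBM with two equally likely communities, profiles $f_{\rm in},f_{\rm out}$, and $d\ge2$. Let
\[\mathrm{SNR}:=\lambda\int_{\|z\|\le r}\frac{(f_{\rm in}-f_{\rm out})^2}{2(f_{\rm in}+f_{\rm out})}(\|z\|)\,dz.\]
If $\mathrm{SNR}<1$ then $a(\lambda)=1/2$, and if $\mathrm{SNR}>1$ then $a(\lambda-)>1/2$. For almost every $\lambda$ with $\mathrm{SNR}>1$ and every fixed integer $N\ge N_0(\lambda)$, the optimal agreement is exactly $\ag(\lambda)$, and it is attained to within any $\eta>0$ in expected linear time.
\end{corollary}

\begin{corollary}\label{cor:ks}
Let $d\ge2$, $k\ge5$ and $N=\log n$. There are symmetric sparse Geometric SBMs with constant profiles, strictly below the Kesten--Stigum threshold, in which an algorithm with polynomial expected running time achieves agreement at least a constant $\alpha>1/k$ with high probability.
\end{corollary}

\section{Partial Recovery Algorithm}\label{sec:alg}
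\subsection{The Algorithm}
We describe the algorithm of Theorem \ref{thm:ach}; the one for Theorem \ref{thm:const} is in Appendix \ref{app:const}. From now on we divide lengths by $N^{1/d}$, so the intensity is $\lambda N$ and the radius is $r$. Give each vertex an independent arrival time, uniform on $[0,\lambda]$. The set $V_t$ of vertices arriving by time $t$ forms a GHCM with $t$ in place of $\lambda$.

Proposition \ref{prop:nu} constructs the limiting law $\nu_t$ of the posterior of one label, when the other labels are pinned at a vanishing rate. We define
\[a(t):=\int\max_i\alpha_i\,d\nu_t(\alpha).\]
Call labels $i,j$ \emph{equivalent} at $t$ if $\alpha_i/\pi_i=\alpha_j/\pi_j$ for $\nu_t$-almost every $\alpha$. By Proposition \ref{prop:nu}, the equivalence classes only split as $t$ grows. Choose $\delta>0$ so that they are constant on $[\lambda-3\delta,\lambda)$ and $a(\lambda-3\delta)\ge a(\lambda-)-\eta$. Write $[i]$ for the class of $i$, and identify each class with a fixed representative. Let $\Gamma$ be the group of permutations of the classes that preserve their $\pi$-masses.

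\begin{definition}[Run]
A \emph{run of stage $j\in\{0,1,2\}$} on a cube $B$ does the following, with fresh randomness.
\begin{enumerate}
\item Draw $t$ uniformly from $[\lambda-(3-j)\delta,\lambda-(2-j)\delta]$ and $\theta$ uniformly from $[jN^{-1/16},(j+1)N^{-1/16}]$. Put each vertex of $V_t\cap B$ in a set $S$ with probability $\theta$. Let $\cB$ consist of $t,\theta,S$ and the data and arrival times on $V_t\cap B$.
\item Sample $\xi$ from the conditional law of $\sigma^*(S)$ given $\cB$. Compute $\hat\mu_u:=\P(\sigma^*(u)=\cdot\mid\cB,\sigma^*(S)=\xi)$ by enumerating all labelings of $V_t\cap B$.
\item For a location $z$ and a label $i$, define the \emph{signature}
\begin{equation}\label{eq:sig}
\hat\psi_i(z):=\Big(\sum_l\hat\mu_u(l)\,g_{il}(\cdot\,;\|z-u\|)\Big)_{u\in V_t\cap B}\in\bigoplus_uL^2(Q).
\end{equation}
\end{enumerate}
\end{definition}

A signature predicts the star $Y$ of a new vertex with label $i$ at $z$, through the product density
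\[F(\psi)(Y):=\prod_u\big(1+\psi_u(Y_u)\big).\]
We pad signatures with zeros in order to compare different runs. The \emph{alignment at $s$} of a stage-1 run $\hat\psi$ with a stage-2 run $\hat\psi'$ is
\begin{equation}\label{eq:align}
\argmax_{\chi\in\Gamma}\sum_{\text{classes }c}\big\langle\hat\psi_c(s),\hat\psi'_{\chi c}(s)\big\rangle.
\end{equation}

Fix a large constant $L$. For $s\in\Z^d$, let $B_s$ and $B_s^+$ be the cubes centered at $s$ with sides $L$ and $L+2$. The \emph{cell} of $s$ is the unit cube centered at $s$. Call $s$ a \emph{site} if $B_s^+$ does not wrap around the torus. Only sites are used, so the algorithm applies to the cube as well. The $o(n)$ vertices outside their cells are labeled arbitrarily.

\begin{enumerate}
\item \textbf{Sample.} At each site $s$, perform a stage-1 run on $B_s$ and a stage-2 run on $B_s^+$.
\item \textbf{Align.} For adjacent sites $s,s'$, let $\chi_1,\chi_2$ be the alignments, at $s$ and $s'$ respectively, of their stage-1 runs with the stage-2 run on $B_s^+$. Set $\chi_{ss'}:=\chi_1^{-1}\chi_2$.
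\item \textbf{Synchronize.} Apply Lemma \ref{lem:sync} to $(\chi_{ss'})$, obtaining $\hat\gamma_s\in\Gamma$ for each site.
\item \textbf{Label.} For each vertex $v$ in the cell of $s$, perform a new stage-2 run $\hat\psi'$ on $B_s^+$ with $v$ deleted. Let $\chi_v$ be the alignment at $s$ of the stage-1 run on $B_s$ with this run. For each $h\in\Gamma$, set
\[\tilde\sigma_h(v):=\argmax_{i\in Z}\ \pi_i\,F\big(\hat\psi'_{\chi_v\hat\gamma_sh[i]}(v)\big)(\text{star of }v),\]
breaking ties uniformly. Output the list $(\tilde\sigma_h)_{h\in\Gamma}$.
\end{enumerate}

\subsection{Proof Sketch}
Let $\psi$ be the signatures that a run would compute if $\xi$ were the true labels on $S$. The labels near the boundary of a large cube have little entropy compared with its volume. Hence, at most arrival times, they say almost nothing about the next star. We deduce that $\psi$ labels a new vertex nearly as well as the whole graph would with a small fraction of labels revealed.

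The labels on $S$ also have little entropy, so $\psi$ and $\hat\psi$ predict nearly the same law for the next star. Both predictions are mixtures of $k$ product measures, and such mixtures are identifiable. Therefore $\hat\psi$ is close to $\psi$ up to an element of $\Gamma$, which we call the frame of the run. Step 2 estimates the relative frames of adjacent sites, with rare and finitely dependent errors. When $d\ge2$, Step 3 corrects these errors.

\section{Proof Sketch of Impossibility}\label{sec:imp}
We cut the torus into large cubes and close each cube into a small torus. We then replace the true displacement of each pair, with probability $p$, by an independent uniform displacement. The derivative of the conditional entropy in $p$ compares the posteriors seen at each displacement from a vertex with their spatial average. By translation invariance it is enough to show that spatial averages of posteriors concentrate.

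To prove concentration, we express such an average as the increment of the log-likelihood under a small amount of extra information. That information can be simulated by pinning a few more labels, so at most pinning rates it barely changes the posteriors. The resulting error is polynomially small. This lets us iterate the argument and compare mean-field models of very different sizes. Finally, differentiating the common limiting entropy with respect to side information identifies the law of a typical posterior, and hence the best possible accuracy.

\section{Discussion}\label{sec:disc}
We have found the optimal accuracy in the distance-dependent GHCM with growing radius, and attained it in polynomial time for radii up to $(\log n)^{1/d}$. For constant radius, Theorem \ref{thm:const} leaves one case open: a symmetric model in which partial recovery is possible but every estimator stays far from the genie. Ruling this out seems to require an analogue for inference of the Grimmett--Marstrand theorem in percolation.

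The degree of our polynomial running time at $N=\log n$ depends on $\eta$. We do not know whether the factor $e^{O(N)}$ is necessary below the Kesten--Stigum threshold. We also identify $a(\lambda)$ with a mean-field quantity without giving a closed form for it.

\appendix
\section{Preliminaries}\label{app:pre}
We use three standard facts about a Poisson process with finite intensity measure $t\varrho$ \cite{LP}. The Mecke formula says that a typical vertex behaves like an independently inserted one. If $\nabla_xf$ is the change in a functional $f$ when $x$ is inserted, then Russo's formula and the Poincar\'e inequality read
\[\frac{d}{dt}\E f=\int\E\nabla_xf\,d\varrho(x),\qquad\Var f\le t\int\E(\nabla_xf)^2\,d\varrho(x).\]

\begin{lemma}\label{lem:weak}
Let $(1+g_i)$ be finitely many probability densities with respect to $Q$, and let $b=\int\max_ig_i^2\,dQ$. Let $D(\rho)$ be the Kullback--Leibler divergence of the $\rho$-mixture from $Q$. Then
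\[I(\rho)=\sum_i\rho_iD(\delta_i)-D(\rho),\qquad 0\le D\le b,\qquad |D(\rho)-D(\rho')|\le Cb\,\|\rho-\rho'\|_1^{1/2}.\]
Moreover, if $Y$ has density $\ell$ with respect to $Q$, then $\E\log^2\ell(Y)\le\int(\ell-1)^2dQ$.
\end{lemma}
\begin{proof}
The identity is standard. We have $D(\rho)=\int\Psi(\sum_i\rho_ig_i)\,dQ$, where $\Psi(x)=(1+x)\log(1+x)-x\in[0,x^2]$. The integral of $\Psi'^2$ over $[\max(-1,-w),w]$ is at most $Cw^3$ for every $w>0$. Cauchy--Schwarz with $w=\max_i|g_i|$ gives the H\"older bound. The last claim follows from $\ell\log^2\ell\le(\ell-1)^2$.
\end{proof}

Write $\mu_u$ and $\mu_{uv}$ for the posteriors of one and two labels. For a set $U$ of vertices determined by the locations, let
\[\Delta_U:=\sum_{u\ne v\in U}\|\mu_{uv}-\mu_u\otimes\mu_v\|_1.\]
The next result is Montanari's pinning lemma \cite{Mon}.

\begin{lemma}\label{lem:pin}
Add to arbitrary data pins at a known rate $\eps$, drawn uniformly from an interval of length $w$. Given the locations, $\E\Delta_U\le C|U|^{3/2}w^{-1/2}$.
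\end{lemma}
\begin{proof}
Let $\cD_\eps$ be the pinned data, with superscripts indicating omitted pins. Then
\[-\frac d{d\eps}H(\sigma^*(v)\mid\cD_\eps^{v})=\sum_{u\ne v}I(\sigma^*(u);\sigma^*(v)\mid\cD_\eps^{u,v})\ge\sum_{u\ne v}I(\sigma^*(u);\sigma^*(v)\mid\cD_\eps).\]
The left side integrates to at most $\log k$. Sum over $v\in U$, and apply Pinsker's inequality and Cauchy--Schwarz.
\end{proof}

\subsection{Concentration of Posterior Averages}
An \emph{$m$-system} is a Poisson process of at most $Km$ vertices in expectation, on any location space, with independent labels of law $\pi$ and the following conditionally independent observations. Each pair yields an observation with a density $1+g$ satisfying $\int g^2\le K/m$. Here $g$ may depend on the two labels and locations, and the reference measure on the locations only. Each vertex also yields an output of one fixed, arbitrary \emph{side channel} applied to its label.

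A \emph{probe} $R$ assigns to each location $z$ a channel from $Z$ whose densities satisfy the same bound. Let $D_{R,z}$ be its function $D$ from Lemma \ref{lem:weak}, and let $M_R:=\sum_vD_{R,v}(\mu_v)$. Qualitative concentration results for such averages appear in \cite{BP}; we need a rate.

\begin{lemma}\label{lem:conc}
Pin an $m$-system at a rate $\eps$ drawn uniformly from an interval of length $m^{-1/16}$. For each probe $R$ there is a deterministic function $c_R$ with
\[\E|M_R-c_R(\eps)|\le Cm^{-1/64},\]
where $C$ depends only on $K$ and $\pi$. The bound holds with the same $c_R$ after a vertex is inserted at any location. Symmetries of the system, applied to $R$, leave $c_R$ unchanged.
\end{lemma}
\begin{proof}
Give every vertex $T=\lceil m^{3/4}\rceil$ independent outputs of its probe channel. Let $W$ be the logarithm of the joint density of these outputs given the pinned data. Set $c_R(\eps)=\E[W\mid\eps]/T$.

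\emph{Step 1: $W/T$ is close to $M_R$.} Fix the locations and reveal the outputs one at a time. If the next output belongs to $v$, whose current posterior is $\mu_v'$, then the increment of $W$ has conditional mean $D_{R,v}(\mu'_v)$. Its second moment is at most $C/m$ by Lemma \ref{lem:weak}. So $W$ differs from the sum of these conditional means by $O(\sqrt{T|V|/m})$ in $L^2$.

Whatever the label, the $T$ outputs at one vertex are within total variation $C\sqrt{T/m}$ of the reference measure. Their $k$ possible laws therefore share a component of mass $1-\eps'$, where $\eps'=Cm^{-1/8}$. Hence all the outputs can be simulated from additional pins at rate $\eps'$. Let $q_v(\eps)=\E\|\mu_v\|_2^2$ at pinning rate $\min(\eps,1)$. This function is nondecreasing and at most 1. Since posteriors form a martingale,
\[\E\|\mu_v'-\mu_v\|_2^2\le q_v(\eps+\eps')-q_v(\eps).\]
The average of the right side over $\eps$ is at most $\eps'm^{1/16}=Cm^{-1/16}$. The H\"older bound of Lemma \ref{lem:weak} now gives $\E|W/T-M_R|\le Cm^{-1/64}$, with or without an inserted vertex.

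\emph{Step 2: $W$ concentrates.} Fix $\eps$ and write $W=\log\cZ'-\log\cZ$. Here $\cZ'$ and $\cZ$ are the densities, given the locations, of all observations with and without the probe outputs. Pins and side outputs are measured against their marginal laws, so their densities are at most $1/\min_i\pi_i$.

Adding observations multiplies $\cZ$ or $\cZ'$ by their conditional density $\ell$. By Lemma \ref{lem:weak} and Jensen's inequality, $\E\log^2\ell\le K/m$ for one pair observation. For all the observations of an inserted vertex, $\E\log^2\ell\le C\,\E(1+K/m)^{|V|+T}\le C$. Mark each vertex with its label and its single-vertex observations. Apply the Efron--Stein inequality to the pair observations given the marked vertices, and the Poincar\'e inequality to the conditional mean. This gives $\Var\log\cZ+\Var\log\cZ'\le Cm$. Thus $\E|W/T-c_R(\eps)|\le Cm^{-1/4}$. Inserting a vertex changes $W$ by $O(1)$ in $L^2$, which preserves this bound.
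\end{proof}

\subsection{Information Carried by a New Vertex}
The next lemma needs none of Assumptions \ref{as:weak}--\ref{as:osc}. It is an information-theoretic form of the classical argument that boundary conditions do not affect local energies at generic parameters \cite{Leb}; see also \cite{EM}.

\begin{lemma}\label{lem:loc}
(a) Let $B$ be a cube, and mark a vertex at $z\in B$ with probability $p(z)$, independently. Let $\cB_t$ be the data and marks on $V_t\cap B$, and let $\Sigma_t$ be the labels of its marked vertices. Let $Y_z$ be the star between a new vertex at $z$ and $V_t\cap B$. Then
\[\int_0^\lambda\!\!\int_BI(\Sigma_t;Y_z\mid\cB_t)\,dz\,dt\le\lambda\log k\int_Bp(z)\,dz.\]
(b) Let $B$ be the cube of side $L\ge8r$ centered at $z$. Let $\cG_t$ contain all data on $V_t$, pins at rate $\eps\ge0$, and any information about the labels outside $B$. If $\cF_t\subset\cG_t$ contains the data on $V_t\cap B$, then
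\[\int_0^\lambda I(Y_z;\cG_t\mid\cF_t)\,dt\le C(\eps+1/L),\]
where $C$ does not depend on $N$, $L$ or $\eps$.
\end{lemma}
\begin{proof}
(a) Inserting a vertex at $z$ changes $H(\Sigma_t\mid\cB_t)$ by at most $p(z)\log k-I(\Sigma_t;Y_z\mid\cB_t)$. This entropy is zero at $t=0$ and nonnegative at $t=\lambda$. Integrate Russo's formula.

(b) Apply (a) to a cube $B'$ of side $L/2$, with $p=1$ within distance $r$ of its boundary and $p=\eps$ elsewhere. For a point $z'\in B'$ outside this boundary layer, translate $B'$ so that $z'=z$. Then $B'\subset B$. Given the data $\cB'_t$ in $B'$ and $\Sigma_t$, the labels in $B'$ are independent of the rest of $\cG_t$. Hence
\[I(Y_z;\cG_t\mid\cF_t)\le I(Y_z;\cG_t\mid\cB'_t)\le I(Y_z;\Sigma_t\mid\cB'_t).\]
Average over $z'$ and integrate over $t$.
\end{proof}

\subsection{Synchronization on the Grid}
The following is a version of the multiscale scheme of \cite{AMMSS} for finitely dependent errors.

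\begin{lemma}\label{lem:sync}
Let $d\ge2$, $R\in\mathbb N$, $\eta>0$, and let $\Gamma$ be a finite group. There is $p>0$ with the following property. Let $\gamma_s\in\Gamma$, $s\in\{1,\dots,M\}^d$, be unknown, and let $\chi_{ss'}\in\Gamma$ be given on each grid edge. Call an edge faulty if $\chi_{ss'}\ne\gamma_s\gamma_{s'}^{-1}$. Suppose each edge is faulty with probability at most $p$, and that faults on sets at $\ell^\infty$-distance more than $R$ are independent. Then one can compute $(\hat\gamma_s)$ in time $O(M^d)$ so that, with probability tending to 1 as $M\to\infty$, a single $h\in\Gamma$ satisfies $\hat\gamma_sh=\gamma_s$ for all but $\eta M^d$ sites.
\end{lemma}
\begin{proof}
Let $b_j=bj^2$ for a large integer $b$, and let $\ell_j=b_1\cdots b_j$. A 0-block is a site, and a $j$-block is a cube made of $b_j^d$ blocks of level $j-1$. A \emph{window} is a cube of these subblocks with $R+3$ of them per side. A site is good if it meets no faulty edge. A $j$-block is good if its bad subblocks fit in a window.

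A bad $j$-block contains two bad subblocks far enough apart to be independent. So the maximal probability $p_j$ of being bad satisfies $p_j\le b_j^{2d}p_{j-1}^2$. Since $\sum_j2^{-j}\log b_j<\infty$, we get $p_j\le\exp(-2^j)$ when $p$ is small. Let $J=\lceil\log_2(2d\log M)\rceil$. With high probability all $J$-blocks are good. As $\ell_J=M^{o(1)}$, we may discard the sites outside complete $J$-blocks.

Start from $\hat\gamma\equiv\mathrm{id}$, and call $\hat\gamma_s^{-1}\gamma_s$ the \emph{offset} of $s$. We maintain the following property. In each good $j$-block $B$, and in each of its faces, all but a fraction $e_j=\sum_{i\le j}(2R+6)^d/b_i$ of the sites are good and share an offset $h_B$. Choose $b$ so that $e_j<\min(1/4,\eta/2)$ for all $j$.

For adjacent blocks $B,B'$ of level $j-1$, let their \emph{vote} be the most frequent value of $\hat\gamma_s^{-1}\chi_{ss'}\hat\gamma_{s'}$ over the edges between them. If both are good, the vote is $h_Bh_{B'}^{-1}$. In each $j$-block, search for a window outside which the votes have the form $x_Bx_{B'}^{-1}$. If one is found, replace $\hat\gamma_s$ by $\hat\gamma_sx_B$ in the subblocks $B$ outside it.

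In a good block such a window exists. The new offsets $x_B^{-1}h_B$ agree on adjacent subblocks that avoid both the chosen window and a window containing the bad subblocks. Since $d\ge2$, the coordinate hyperplanes missing both windows form a connected set. This set contains all but $(2R+6)^d$ subblocks, which proves the property at level $j$. Finally, align the $J$-blocks using the votes along a spanning tree.

Only values on faces are needed until a final top-down pass. The cost is therefore $O\big(\sum_j(M/\ell_j)^d(\ell_j^{d-1}+b_j^{2d})\big)+O(M^d)=O(M^d)$.
\end{proof}

\section{The Accuracy Curve}\label{app:lim}
Throughout this appendix, $H$ is the conditional entropy of all labels given all observations, including those from a fixed side channel.

Consider an $m$-system whose locations are uniform on a torus or a finite cyclic group. Suppose the pair $\{u,v\}$ is observed through $P(u-v)$, where $P_{ij}(\zeta)=P_{ji}(\zeta)=P_{ij}(-\zeta)$. To \emph{scramble} a pair is to observe instead an independent uniform $\zeta$ and an output of $P(\zeta)$.

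\begin{prop}\label{prop:scr}
Scrambling all pairs changes $H$ by at most $Cm^{1-c}$, where $c=1/(256k)$ and $C$ depends only on $K$ and $\pi$.
\end{prop}
\begin{proof}
Add pins at a rate uniform on $[0,m^{-1/16}]$. This changes $H$ by at most $Cm^{15/16}$. Scramble each pair independently with probability $p$, recording which pairs are scrambled. The result is a translation-invariant $m$-system. Let $\rho_{uv}$ be the posterior of the labels of $u,v$ without their own pair observation. Then
\[\frac{dH}{dp}=\frac12\,\E\sum_{u\ne v}\Big[I(\rho_{uv};P(u-v))-\int I(\rho_{uv};P(\zeta))\,d\zeta\Big].\]
Given the locations, $\E\rho_{uv}=\pi\otimes\pi$, and $u-v$ is uniform. So the linear part of $I$ in Lemma \ref{lem:weak} contributes zero, and we may replace $I$ by $-D$.

Take a net of the simplex with mesh $m^{-1/(128k)}$ and at most $Cm^{1/128}$ points. Let $\beta_u$ be the net point closest to $\mu_u$. We replace $\rho_{uv}$ successively by $\mu_{uv}$, by $\mu_u\otimes\mu_v$, and by $\beta_u\otimes\mu_v$. The first change has mean size $O(m^{-1/2})$ by Pinsker's inequality, and the second is controlled by Lemma \ref{lem:pin}. By the H\"older bound, the total cost is $O(m^{1-c})$.

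For a net point $\beta$ and a location $z$, let $R(z,\beta)$ be the probe that maps label $j$ at $z'$ to $\sum_i\beta(i)P_{ij}(z-z')$. Up to an error $O(1)$ from the terms $v=u$, what remains is at most
\[\E\sum_u\sum_\beta\Big|M_{R(u,\beta)}-\int M_{R(z,\beta)}\,dz\Big|.\]
By translation invariance, $c_{R(z,\beta)}$ does not depend on $z$. The Mecke formula and Lemma \ref{lem:conc} therefore bound this expression by $Cm\cdot m^{1/128}\cdot m^{-1/64}$. Integrate over $p$.
\end{proof}

\begin{prop}\label{prop:ent}
Fix a side channel. In every mean-field model with information $\cI$, and in the GHCM with $N\to\infty$ and $n/N\to\infty$, the ratio $H/\E|V|$ converges to the same limit.
\end{prop}
\begin{proof}
Consider two non-spatial systems with $\mathrm{Pois}(\lambda m)$ vertices and pair channels $P,P'$. Replacing observations one at a time gives
\begin{equation}\label{eq:swap}
|H-H'|\le(\lambda m)^2\sup_\rho|I(\rho;P)-I(\rho;P')|.
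\end{equation}

Fix a member $(m,P)$ of a mean-field model. For $x\ge m$, let $f_P(x)$ be $H/(\lambda x)$ for the system with $\mathrm{Pois}(\lambda x)$ vertices in which each pair is observed through $P$ with probability $m/x$, and is erased otherwise. This is an $x$-system with a constant $K$ independent of $x$.

For $q\in\{2,3\}$, take $q$ independent copies of it. They form a system on $\Z_q$ whose channel is trivial at nonzero displacements, and scrambling produces the system of size $qx$. By Proposition \ref{prop:scr}, $|f_P(qx)-f_P(x)|\le Cx^{-c}$. Summing gives $|f_P(q^jx)-f_P(x)|\le Cx^{-c}$ for all $j$.

Inserting a vertex changes $H$ by $O(1)$. Together with \eqref{eq:swap}, this shows that $f_P$ is Lipschitz in $\log x$. Since $\log2/\log3$ is irrational, for any $x,x'$ the ratio $2^jx/(3^{j'}x')$ can be made arbitrarily close to 1. Hence
\[|f_P(x)-f_P(x')|\le Cm^{-c}\qquad\text{for all }x,x'\ge m.\]
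Two members $(m,P)$ and $(m',P')$, possibly of different models, can now be compared at a common size using \eqref{eq:swap}. The convergence $mI(\cdot\,;P)\to\cI$ is uniform, by the H\"older bound. So the entropies per vertex form a Cauchy sequence, with a limit common to all the models.

For the GHCM, cut the torus into congruent cubes with side in $[L,2L]$, where $L>2r$. Delete the observations across cuts, and close each cube into a torus. This affects $O(nN/L)$ pairs in expectation, each carrying information $O(1/N)$, so $H$ changes by $O(n/L)$. Each small torus is an $m$-system with $m$ equal to $N$ times its volume and $K$ depending on $L$. Its scrambled version is a mean-field model with information $\cI$. Apply Proposition \ref{prop:scr}, let $N\to\infty$, and then let $L\to\infty$.
\end{proof}

Let $\mu^\circ_{\lambda,\eps}$ be the posterior of a typical vertex given the data and pins at rate $\eps$ on the other vertices.

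\begin{prop}\label{prop:nu}
There is a probability measure $\nu_\lambda$ on the simplex, common to all the models in Proposition \ref{prop:ent}, such that for every continuous $\varphi$,
\begin{equation}\label{eq:nu}
\lim_{\eps\downarrow0}\ \limsup\Big|\E\varphi(\mu^\circ_{\lambda,\eps})-\int\varphi\,d\nu_\lambda\Big|=0,
\end{equation}
where the inner limit is along the model sequence. If $\varphi$ is convex, then $\int\varphi\,d\nu_\lambda$ is nondecreasing in $\lambda$, and $\liminf\E\varphi(\mu^\circ_{\lambda,\eps})\ge\int\varphi\,d\nu_\lambda$ for every $\eps>0$.
\end{prop}
\begin{proof}
Fix $w\in[0,1]^Z$. Use the side channel that pins at rate $\eps$ and, independently with probability $x$, shows a $\mathrm{Bern}(w_{\sigma^*(v)})$ bit. Let $\bar H(\eps,x)$ be the entropy per vertex. Let
\[J_w(\alpha)=h_2(\langle w,\alpha\rangle)-\sum_i\alpha_ih_2(w_i)\]
be the information in this bit under the prior $\alpha$, where $h_2$ is the binary entropy.

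The derivative $-\partial_x\bar H$ equals $1-\eps$ times the expectation of $J_w$ at the posterior of a typical vertex without its own side output. Now $J_w$ is concave, and a bit can be simulated from a pin. Therefore
\[\E J_w(\mu^\circ_{\lambda,\eps+x})\le\frac{\bar H(\eps,0)-\bar H(\eps,x)}{(1-\eps)x}\le\E J_w(\mu^\circ_{\lambda,\eps}).\]
The middle term has a limit that does not depend on the model. So the upper and lower limits of $\E J_w(\mu^\circ_{\lambda,\eps})$ increase, as $\eps\downarrow0$, to one model-independent value. Affine functions also have a common limit, since $\E\mu^\circ_{\lambda,\eps}=\pi$.

These functions span a dense subspace of the continuous functions on the simplex. Indeed, all even Taylor coefficients of $h_2$ at $1/2$ are nonzero. A signed measure annihilating them therefore annihilates $\langle w,\alpha\rangle^{2j}$ for all $w\in\R^Z$ and all $j$. Since $\sum_i\alpha_i=1$, it annihilates every polynomial. The double limit thus exists for every continuous $\varphi$, and defines $\nu_\lambda$. For convex $\varphi$, Jensen's inequality shows that $\E\varphi(\mu^\circ_{\lambda,\eps})$ is nondecreasing in $\lambda$ and $\eps$, which gives the last two claims.
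\end{proof}

\section{Proof of Achievability}\label{app:ach}
Until the final step, limits are taken as $N\to\infty$ with $L$ fixed. Runs are local, so their laws do not depend on $n$. Let $U$ be the set of vertices within distance $r$ of the location under consideration. Except with exponentially small probability, which we ignore, $|U|\le C_0N$ for a constant $C_0$ independent of $L$.

\subsection{Signatures}
Call $\psi\in\bigoplus_{u\in U}L^2(Q)$ \emph{admissible} if each coordinate is a convex combination of the functions $g_{ij}(\cdot\,;y)$. Admissible vectors have bounded norm. Let $\cW$ be the Wasserstein-1 distance in this norm. For a location $z$ and data $\cF$, put
\[\psi_i^*:=\big(g_{i\sigma^*(u)}(\cdot\,;\|z-u\|)\big)_u,\qquad\psi_i:=\E[\psi_i^*\mid\cF],\qquad\Lambda_i:=\E[F(\psi_i^*)\mid\cF].\]
Thus $\Lambda_i$ is the exact conditional density of the star of a new vertex at $z$ with label $i$.

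\begin{lemma}\label{lem:sig}
(a) For each $\eps>0$ there is $\eps'>0$ such that the following holds for large $N$. If $\varrho,\varrho'$ are probability measures, each on at most $k$ admissible vectors, and one of $\cW(\varrho,\varrho')$ and $\|\int F\,d(\varrho-\varrho')\|_1$ is less than $\eps'$, then the other is less than $\eps$.

(b) Suppose $\E\Delta_U=o(N^2)$ under $\cF$. Then $\E\|\Lambda_i-F(\psi_i)\|_1\to0$. Moreover, $\langle\phi,\psi_i^*-\psi_i\rangle\to0$ in probability for any admissible $\phi$ that is conditionally independent of the labels given $\cF$.
\end{lemma}
\begin{proof}
For admissible vectors, Assumption \ref{as:weak} gives $\|F(\psi)\|_4\le C$ and
\begin{equation}\label{eq:exp}
\langle F(\psi),F(\psi')\rangle=\prod_u(1+\langle\psi_u,\psi'_u\rangle)=e^{\langle\psi,\psi'\rangle}+O(1/N).
\end{equation}

(a) By the $L^4$ bound, the $L^1$ and $L^2$ norms of $\int F\,d(\varrho-\varrho')$ are small together. By \eqref{eq:exp}, the squared $L^2$ norm equals
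\[\sum_{j\ge0}\frac1{j!}\Big\|\int\psi^{\otimes j}\,d(\varrho-\varrho')\Big\|^2+O(1/N).\]
The atoms lie in a bounded ball of a space isometric to a subspace of $\R^{2k}$. The sum is continuous in $(\varrho,\varrho')$ and vanishes only when $\varrho=\varrho'$. The claim follows by compactness.

(b) Given $\cF$, a sum of terms of size $O(1/N)$, each depending on one label in $U$, has variance $O(1/N+\Delta_U/N^2)$. This proves the second claim. For the first, let $\psi^{**}_i$ be a conditionally independent copy of $\psi_i^*$. By \eqref{eq:exp},
\[\|\Lambda_i-F(\psi_i)\|_2^2=\E\big[e^{\langle\psi_i^*,\psi_i^{**}\rangle}-2e^{\langle\psi_i^*,\psi_i\rangle}+e^{\|\psi_i\|^2}\,\big|\,\cF\big]+O(1/N).\]
The exponents are bounded, and by the second claim each is $\|\psi_i\|^2+o(1)$ in probability.
\end{proof}

All quantities in (a) are bounded, so (a) also applies to their expectations.

\subsection{Analysis of a Run}
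For a run on $B$, let $\cF$ consist of $\cB$ and $\sigma^*(S)$, and define $\psi_i(z)$ and $\Lambda_i(z)$ using the vertices of $V_t\cap B$. Since $(\cB,\xi)$ and $(\cB,\sigma^*(S))$ have the same law, so do $(\cB,\hat\psi)$ and $(\cB,\psi)$. By Lemma \ref{lem:pin}, Lemma \ref{lem:sig}(b) applies to $\cF$.

Call $z$ \emph{deep} if the cube of side $L$ centered at $z$ lies in $B$. The \emph{frame} of the run is the $\gamma\in\Gamma$ minimizing $\max_c\|\hat\psi_{\gamma c}-\psi_c\|$ at the center of $B$.

\begin{prop}\label{prop:run}
If $L$ is large enough, there is $\kappa_0>0$ such that the following hold for runs of stage 1 or 2 on $B_s$ or $B_s^+$, uniformly over deep $z$.
\begin{enumerate}
\item[(a)] $\E\int\max_i\pi_i\Lambda_i(z)\ge a(\lambda-)-2\eta-o(1)$.
\item[(b)] If $[i]=[j]$, then $\|\psi_i(z)-\psi_j(z)\|\to0$ in probability. Otherwise this distance is at least $\kappa_0$ with high probability.
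\item[(c)] The frame $\gamma$ satisfies $\max_c\|\hat\psi_{\gamma c}(z)-\psi_c(z)\|\to0$ in probability.
\end{enumerate}
\end{prop}
\begin{proof}
Embed $B$ in the GHCM with $n=N^2$. Let $\eps$ be uniform on $[\eps_0,2\eps_0]$. Let $\cG\supset\cF$ contain all data on $V_t$ and pins at rate $\eps$, coupled to include $S$. Superscripts $\cG$ refer to this larger data set.

By Lemma \ref{lem:loc}(b) and Pinsker's inequality, in all three stages,
\[\E\Big\|\sum_i\pi_i(\Lambda_i^\cG-\Lambda_i)\Big\|_1\le C\sqrt{(\eps_0+1/L)/\delta}.\]
By Lemmas \ref{lem:pin} and \ref{lem:sig}, the measures $\sum_i\pi_i\delta_{\psi_i^\cG}$ and $\sum_i\pi_i\delta_{\psi_i}$ are then close in expected $\cW$-distance, so their second moments are close. Since $\psi_i=\E[\psi_i^\cG\mid\cF]$,
\[\sum_i\pi_i\E\|\psi_i^\cG-\psi_i\|^2=\sum_i\pi_i\E\big(\|\psi_i^\cG\|^2-\|\psi_i\|^2\big)\]
is small too. Apply Lemma \ref{lem:sig} again. For any $\eta'>0$, we can choose $\eps_0$ small and $L$ large so that
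\begin{equation}\label{eq:close}
\E\|\Lambda_i^\cG-\Lambda_i\|_1\le\eta'+o(1)\qquad\text{for every }i.
\end{equation}

Let $\varphi$ be $\max_i\alpha_i$ or $\varphi_{ij}(\alpha):=|\alpha_i/\pi_i-\alpha_j/\pi_j|$. These functions are convex, Lipschitz and positively homogeneous. By Bayes' rule, $\E\int\varphi((\pi_i\Lambda_i^\cG)_i)=\E\varphi(\mu^\circ_{t,\eps})$. So \eqref{eq:close} and Proposition \ref{prop:nu} give
\begin{equation}\label{eq:lower}
\E\int\varphi\big((\pi_i\Lambda_i)_i\big)\ge\int\varphi\,d\nu_{\lambda-3\delta}-C\eta'-o(1).
\end{equation}
For small $\eta'$ this proves (a).

\emph{Proof of (b).} Suppose $[i]=[j]$. For every fixed $\eps>0$ and large $N$, Jensen's inequality gives $\E\|\Lambda_i-\Lambda_j\|_1\le\E\varphi_{ij}(\mu^\circ_{t,\eps})$. Let $N\to\infty$ and then $\eps\downarrow0$. By \eqref{eq:nu} and bounded convergence in $t$, the bound tends to zero. Lemma \ref{lem:sig} gives the claim.

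Suppose $[i]\ne[j]$, and take $\eta'$ small enough that \eqref{eq:lower} is bounded away from zero for $\varphi_{ij}$. By Lemma \ref{lem:sig}, a stage-0 run on the cube of side $L$ centered at $z$ satisfies $\E\|\psi_i-\psi_j\|^2\ge2\kappa_0^2$ for some $\kappa_0>0$ and all large $N$. Increasing $t$, $\theta$ or $B$ adds coordinates and information, so it can only increase this expectation. Hence in stages 1 and 2 the bound holds conditionally on every $(t,\theta)$.

It remains to show concentration. For each location $u$, choose $b_l(u)\in\R^k$, $l\in Z$, with the same Gram matrix as the functions $(g_{il}-g_{jl})(\cdot\,;\|z-u\|)$. These vectors have norm $O(N^{-1/2})$. Let $R$ be the probe that maps label $l$ to $\mathcal N(b_l(u),\mathrm{Id})$. Since $\Psi(x)=x^2/2+O(|x|^3)$, we have $2M_R=\|\psi_i-\psi_j\|^2+O(N^{-1/2})$. By Lemma \ref{lem:conc} with $m=N$, this is within $o(1)$ in $L^1$ of its conditional mean given $(t,\theta)$.

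\emph{Proof of (c).} Let $w(z)=\cW(\sum_i\pi_i\delta_{\psi_i(z)},\sum_i\pi_i\delta_{\hat\psi_i(z)})$. Apply Lemma \ref{lem:loc}(a) with $p\equiv\theta$. On average over $z\in B$, the density $\sum_i\pi_i\Lambda_i(z)$ is within $o(1)$ in expected $L^1$ distance of the density of $Y_z$ given $\cB$. By equality in law, the same is true when $\xi$ replaces $\sigma^*(S)$. Lemma \ref{lem:sig} gives $\int_B\E w(z)\,dz\to0$.

Both $\|\psi_i(z)-\psi_i(z')\|^2$ and $\|\hat\psi_i(z)-\hat\psi_i(z')\|^2$ are at most
\[\Xi(z,z'):=\sum_{u}\sum_{i,l}\big\|g_{il}(\cdot\,;\|z-u\|)-g_{il}(\cdot\,;\|z'-u\|)\big\|^2.\]
This variable has variance $O(1/N)$. By Assumption \ref{as:osc}, its mean tends to zero as $\|z-z'\|\to0$, uniformly in $N$. Averaging over a small ball therefore shows that $\E w(z)\to0$ uniformly over deep $z$.

By (b), applied to both $\psi$ and $\hat\psi$, each of the two measures consists of separated, shrinking clusters, one for each class. So some $\gamma_z\in\Gamma$ satisfies $\max_c\|\hat\psi_{\gamma_zc}(z)-\psi_c(z)\|\to0$ in probability. Join $z$ to the center of $B$ by boundedly many steps through deep points, each so short that $\Xi\le(\kappa_0/10)^2$ with high probability. The separation in (b) forces $\gamma_z$ to agree at consecutive points. Hence $\gamma_z=\gamma$ with high probability.
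\end{proof}

\subsection{Align and Label}
\begin{lemma}\label{lem:align}
Consider a stage-1 run on $B_s$ with frame $\gamma$, and a stage-2 run with frame $\gamma'$ on a cube $B_{s'}^+\supset B_s$. With high probability their alignment at $s$ is $\gamma'\gamma^{-1}$. This remains true if a vertex $v$ is inserted uniformly in the cell of $s$ and is withheld from the stage-2 run.
\end{lemma}
\begin{proof}
Primes refer to the stage-2 run. The stage-1 output is a function of $\cB'$ and independent randomness. Using Proposition \ref{prop:run}(c) and Lemma \ref{lem:sig}(b) alternately, we get for all classes $b,c$
\[\langle\hat\psi_{\gamma b},\hat\psi'_{\gamma'c}\rangle\approx\langle\hat\psi_{\gamma b},\psi'_c\rangle\approx\langle\hat\psi_{\gamma b},\psi_c^*\rangle\approx\langle\psi_b,\psi^*_c\rangle\approx\langle\psi_b,\psi_c\rangle,\]
with errors tending to zero in probability. In the second step we apply Lemma \ref{lem:sig}(b) to each of the finitely many vectors $\hat\psi_l$, so the randomness of $\gamma$ causes no difficulty. The objective \eqref{eq:align} at $\chi=\gamma'h\gamma^{-1}$ is therefore
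\[\sum_b\|\psi_b\|^2-\frac12\sum_b\|\psi_b-\psi_{hb}\|^2+o(1).\]
By Proposition \ref{prop:run}(b), it is uniquely maximized at $h=\mathrm{id}$ with high probability.

Now insert $v$. The stage-2 run is unchanged. The law of the enlarged graph has density equal to the number of vertices in the cell divided by $\lambda N$, which tends to 1 in $L^1$. So estimates involving only the stage-1 run persist. The coordinate $v$ contributes $O(1/N)$ to each inner product.

Only the second step above remains to be checked. It holds if the star of $v$ is replaced by independent samples from $Q$, with the run using $\hat\mu_u=\pi$ on inputs of zero likelihood. The true law has a density with bounded second moment with respect to this modified law. By Cauchy--Schwarz, events of vanishing probability remain so.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Let $\gamma_s$ be the frame of the stage-1 run on $B_s$. By Lemma \ref{lem:align}, $\chi_{ss'}=\gamma_s\gamma_{s'}^{-1}$ except with probability $o(1)$. These events have a range of dependence bounded in terms of $L$. So for $N\ge N_0$, Lemma \ref{lem:sync} applies with $\eta^2$ in place of $\eta$. With high probability as $n\to\infty$, a single $h$ satisfies $\hat\gamma_sh=\gamma_s$ at all but a fraction $\eta^2$ of the sites. By Cauchy--Schwarz and the law of large numbers, the cells of the other sites contain a fraction $O(\eta)$ of the vertices.

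Define the \emph{ideal label} of $v$ to be the output of Step 4 with $\gamma_s$ in place of $\hat\gamma_sh$. By the Mecke formula and Lemma \ref{lem:align}, for a typical $v$ the product $\chi_v\gamma_s$ is with high probability the frame $\gamma'$ of its own stage-2 run. By Proposition \ref{prop:run}(b),(c) and Lemma \ref{lem:sig},
\[\E\big\|F(\hat\psi'_{\gamma'[i]}(v))-\Lambda'_i(v)\big\|_1\to0.\]
Given $\cF'$, these estimated densities are independent of the label and star of $v$. So the ideal label is correct with probability at least $\E\int\max_i\pi_i\Lambda_i'-o(1)$. By Proposition \ref{prop:run}(a), this is at least $a(\lambda-)-3\eta$ for $N\ge N_0$.

The numbers of correct ideal labels in different cells are finitely dependent and have second moments $O(N^2)$. Since $n/N\to\infty$, Chebyshev's inequality shows that $\tilde\sigma_h$ has accuracy at least $a(\lambda-)-O(\eta)$ with high probability. Rescaling $\eta$ gives the stated bound. There are $O(n)$ runs in expectation, each of expected cost $e^{O(N)}$.

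If $\pi$ is uniform, classes of equal mass have equal size, so each $h\in\Gamma$ is induced by a permutation $\omega$ of $Z$. Then $\omega^{-1}\circ\tilde\sigma_{\mathrm{id}}$ obeys the rule defining $\tilde\sigma_h$, and we use it as $\tilde\sigma_h$.

In a mean-field model, use a single site, let both cubes be the whole vertex set, and replace $N$ by $m$. Lemma \ref{lem:loc} holds by the same proof, without the boundary term. There are no locations, so the continuity argument and Step 3 are unnecessary. The remaining estimates are unchanged, and the list member indexed by the frame of the stage-1 run consists of the ideal labels. Its expected accuracy is at least $a(\lambda-)-3\eta$ for large $m$.
\end{proof}

\section{Optimal Recovery for Constant Radius}\label{app:const}
We may take $N=1$. Embed all cubes in the model on $\R^d$, and let $\cD$ be all its data. Let $\cT_R$ be generated by $\cD$ and the labels outside $[-R,R]^d$, and let $\cT=\bigcap_R\cT_R$. In this appendix $\mu_v=\P(\sigma^*(v)=\cdot\mid\cT)$, with maximizer $\iota_v$ and gap $G_v$.

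By backward martingale convergence, $\mu_v$ is an $L^1$-limit of functions of the configuration near $v$. Averages of bounded functions of $\mu_v$ over large cubes therefore obey the law of large numbers.

\begin{lemma}\label{lem:lln}
Let $\tau$ be a $\cD$-measurable labeling of a cube $B$ whose side tends to infinity. Then
\[|B|^{-1}\sum_{v\in V\cap B}\big(\1\{\tau(v)=\sigma^*(v)\}-\mu_v(\tau(v))\big)\to0\quad\text{in }L^1.\]
\end{lemma}
\begin{proof}
Cut $B$ into subcubes of side about $\ell$. Condition on $\cD$ and on the labels that are outside $B$ or within distance $r$ of the boundary of a subcube. The subcubes become independent, so the claim holds with the resulting posteriors $\mu_v'$ in place of $\mu_v$. If $v$ is farther than $\sqrt\ell+r$ from these boundaries, the conditioning lies between $\cT$ and the translate of $\cT_{\sqrt\ell}$ centered at $v$. Hence the average of $\E\|\mu'_v-\mu_v\|$ tends to zero as $\ell\to\infty$.
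\end{proof}

Applying this to each relabeling of an estimator proves the upper bound in Theorem \ref{thm:const}.

\begin{lemma}\label{lem:ident}
Let $B$ be a cube of side greater than $r$, and let $B^+$ be a cube containing its $r$-neighborhood. Add infinitely many independent uniform vertices in $B^+$. Their observations, together with $\cD$, almost surely determine the labels of $V\cap B$ up to $\Omega$.
\end{lemma}
\begin{proof}
Let $\Phi(x)=(2^{-j}\1\{x\le q_j\})_j\in\ell^2$, where $(q_j)$ enumerates the rationals. Set $\Phi=0$ on unobserved pairs. Let $\Theta_{z,i}(z',l)$ be the mean of $\Phi$ under $P_{il}(\|z-z'\|)$, viewed as an element of $L^2(dz'\otimes\pi;\ell^2)$. The map $z\mapsto\Theta_{z,i}$ is uniformly continuous. By the hypothesis of Theorem \ref{thm:const}, $\|\Theta_{z,i}-\Theta_{z,j}\|$ is a positive constant for $i\ne j$.

Write $\Theta_u=\Theta_{u,\sigma^*(u)}$. For distinct old or new vertices $u,v$ in $B$, averaging $\langle\Phi(X_{uw}),\Phi(X_{vw})\rangle$ over the new vertices $w$ recovers $\langle\Theta_u,\Theta_v\rangle$. So we know
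\[\sup_{w\in B,\ w\ne u,v}|\langle\Theta_u-\Theta_v,\Theta_w\rangle|.\]
Every community is dense in $B$, so this lies between $\frac12\|\Theta_u-\Theta_v\|^2$ and $C\|\Theta_u-\Theta_v\|$. For sufficiently close $u,v$ it therefore decides whether they have the same label. Chains of close pairs then recover the partition into communities.

The frequencies of the parts, and the empirical laws of distances and observations between parts, recover $\pi$ and almost every $P(y)$. Any naming of the parts consistent with these differs from the truth by an element of $\Omega$.
\end{proof}

\begin{lemma}\label{lem:uniq}
For almost every $\lambda$ and every cube $B$, the $\Omega$-orbit of the labeling of $V\cap B$ is conditionally independent of $\cT$ given $\cD$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:loc}(b) with $\eps=0$ and let $L\to\infty$. For almost every $\lambda$, the star of one new vertex is conditionally independent of $\cT$ given $\cD$. Adding finitely many uniform vertices in $B^+$ changes the law by a density that depends only on the locations, so this property persists. By induction, the observations of any number of added vertices are jointly independent of $\cT$ given $\cD$. The same then holds for the infinite sequence, and Lemma \ref{lem:ident} completes the proof.
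\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Fix $\lambda$ as in Lemma \ref{lem:uniq}. If $|\Omega|=1$, then $\mu_v=\P(\sigma^*(v)=\cdot\mid\cD)$. This is the limit of the posteriors given the data within distance $R$ of $v$. Label each vertex by maximizing such a posterior, for a large constant $R$. The law of large numbers gives the claim.

In the second case, put $\rho=\ag-\alpha<\kappa/4$.

\emph{Local estimates.} On a cube $B$ of side $L$, let $\tau_B$ maximize the posterior probability of having agreement at least $\alpha$, given the data in $B$. By hypothesis it reaches this agreement with probability $1-o(1)$ as $L\to\infty$. Let $\gamma_B$ be the $\omega\in\Omega$ for which $\omega\circ\sigma^*$ agrees most with $\tau_B$. Define
\[\operatorname{dist}(\tau,\tau'):=\frac1{\lambda|B|}\sum_{v\in V\cap B}G_v\,\1\{\tau(v)\ne\tau'(v)\}.\]
By Lemma \ref{lem:lln}, the fraction of vertices on which $\tau_B=\omega\circ\sigma^*$ is at most $\ag-\operatorname{dist}(\tau_B,\omega\circ\iota)+o(1)$. So with high probability,
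\begin{equation}\label{eq:dist}
\operatorname{dist}(\tau_B,\gamma_B\circ\iota)\le\rho+o(1),\qquad\operatorname{dist}(\omega\circ\iota,\omega'\circ\iota)\ge\kappa-o(1)\quad(\omega\ne\omega').
\end{equation}
Hence, with high probability, $\gamma_B$ is unique and equals the minimizer of $\operatorname{dist}(\tau_B,\omega\circ\iota)$, which is $\cT$-measurable.

Let $\sigma_B(v)=\gamma_B(\sigma^*(v))$, with a dummy value if $\gamma_B$ is not unique. This depends only on $\cD$ and the orbit of the labels in $B$. By Lemma \ref{lem:uniq},
\begin{equation}\label{eq:framed}
\P(\sigma_B(v)=\cdot\mid\cD)=\P(\sigma_B(v)=\cdot\mid\cT)=\mu_v(\gamma_B^{-1}(\cdot))+o(1),
\end{equation}
where the error is in mean, averaged over $v\in V\cap B$. The gap is invariant under permutations. Letting $L\to\infty$ and using stationarity, we see that $G_v$ is $\cD$-measurable. It can therefore be approximated in $L^1$, as well as we wish, by a function $\hat G_v$ of the data within a distance of $v$ that does not depend on $L$.

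\emph{Synchronization.} Center cubes $B_s$ of side $L$ on a grid of spacing $\eps L$. For adjacent $s,s'$, let $\chi_{ss'}$ minimize over $\omega\in\Omega$ the quantity
\[\frac1{\lambda L^d}\sum_{v\in V\cap B_s\cap B_{s'}}\hat G_v\,\1\{\tau_{B_s}(v)\ne\omega(\tau_{B_{s'}}(v))\}.\]
By \eqref{eq:dist}, this is at most $2\rho$ at $\omega=\gamma_{B_s}\gamma_{B_{s'}}^{-1}$ and at least $\kappa-2\rho$ at every other $\omega$. With high probability, both bounds hold up to an error $O(\eps+\E|G-\hat G|)+o(1)$. Since $4\rho<\kappa$, we may fix $\eps$ and $\hat G$ so that $\chi_{ss'}$ is correct with probability $1-o(1)$ as $L\to\infty$. The range of dependence is $O(1/\eps)$ grid steps. For large $L$, Lemma \ref{lem:sync} returns $\hat\gamma_s$ with $\hat\gamma_sh=\gamma_{B_s}$ for a single $h\in\Omega$ and all but a fraction $\eta^2$ of the sites.

\emph{Refinement.} For $v$ in the grid cell centered at $s$, compute the most likely value of $\sigma_{B_s}(v)$ given the data within distance $R$ of $B_s$. The cell occupies a fixed fraction of $B_s$. So by \eqref{eq:framed} and martingale convergence, this guess is correct for a typical vertex with probability at least $\ag-\eta$, once $L$ and then $R$ are large. Output its image under $\hat\gamma_s^{-1}$. When the guess is correct and $\hat\gamma_sh=\gamma_{B_s}$, the output is $h(\sigma^*(v))$. As in Appendix \ref{app:ach}, the agreement is at least $\ag-O(\eta)$ with high probability.

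In both cases, each local computation enumerates the labelings of a region of constant volume and has constant expected cost. The total expected time is $O(n)$.
\end{proof}

\section{Proof of Impossibility}\label{app:imp}
\begin{proof}[Proof of Theorem \ref{thm:imp}]
Pin at rate $\eps$, independently of the list, and select the member that agrees with the most pins. By Chebyshev's inequality its accuracy is, with high probability, within $o(1)$ of the best in the list. The selected labeling is computed from the pinned data, so its expected accuracy is at most $\eps+\E\max_i\mu^\circ_{\lambda,\eps}(i)+o(1)$. Let $\eps\downarrow0$ and apply \eqref{eq:nu}.
\end{proof}

The mean-field results cited below have a fixed number of vertices. Under strict inequalities on the parameters, they transfer to a Poisson number by adding or discarding a small fraction of the vertices.

\begin{proof}[Proof of Corollary \ref{cor:two}]
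Consider the labeled SBM in which an edge with label $z$, $\|z\|\le r$, appears with intensity $f_{\rm in}(\|z\|)\,dz/m$ within communities and $f_{\rm out}(\|z\|)\,dz/m$ between them. It is a mean-field model with the same information $\cI$. In this model, agreement bounded above $1/2$ is achievable if $\mathrm{SNR}>1$ \cite[Proposition 2]{SM}. For finitely many edge labels, it is not achievable if $\mathrm{SNR}<1$ \cite{LMX}.

The latter result extends to our label set. Replace the bias $(f_{\rm in}-f_{\rm out})/(f_{\rm in}+f_{\rm out})$ of each label by a mean-preserving spread onto a fine grid. This gives a more informative model with finitely many labels and nearly the same SNR. The statements about $a$ now follow from the mean-field parts of Theorems \ref{thm:imp} and \ref{thm:ach}.

Next we show that $\limsup_{N\to\infty}\ag(\lambda)\le a(\lambda)$. Cut the torus into cubes whose side tends to infinity with $N$, and reveal the labels within distance $r$ of the cuts. This changes the entropy per vertex by $o(1)$ for every side channel. The proof of Proposition \ref{prop:nu} therefore gives the same $\nu_\lambda$ for this model. Its posteriors are at least as informative as the genie's, which proves the bound.

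Let $\lambda$ be a continuity point of $a$ with $\mathrm{SNR}>1$, outside the null sets of Theorem \ref{thm:const} for all integers $N$. Choose $\eta$ much smaller than $a(\lambda)-1/2$. For large fixed $N$ we have $\ag\le a(\lambda)+\eta$, and the algorithm of Theorem \ref{thm:ach} has agreement at least $a(\lambda)-\eta$ on the cube with high probability. This is more than half of the genie's advantage, so Theorem \ref{thm:const} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ks}]
For $k\ge5$, there are symmetric sparse SBMs strictly below the Kesten--Stigum threshold in which exhaustive search achieves agreement bounded above $1/k$ \cite{BMNN}. Such an SBM is a mean-field model for a Geometric SBM with constant profiles. Theorem \ref{thm:imp} gives $a(\lambda)>1/k$. Increase $\lambda$ slightly, staying below the threshold, and apply Theorem \ref{thm:ach} with $N=\log n$.
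\end{proof}

\end{document}
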